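\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\DeclareMathOperator{\piv}{piv}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}
\newcommand{\rem}[1]{\medskip\noindent\textbf{Remark #1.} }
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries A necessary and sufficient condition for dimension reduction by convolutional neural networks in max-pooling models}

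\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
We study image classification problems in which the optimal decision is a rule applied to the list of objects occurring in the image. The number of object types is not restricted. For every family of rules we determine whether the curse of dimensionality can be avoided: this is possible if and only if there is a bound on the number of objects in an image whose individual removal changes the decision. If there is such a bound, then a convolutional neural network classifier converges at a polynomial rate which depends neither on the size of the image nor on the number of object types. We find the best possible exponent. If there is no such bound, then at every image size the minimax rate is that of an unstructured smooth function of all pixels.

\section{Introduction}

\subsection{Scope of this article}
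Kohler, Krzy\.zak and Walter (2022) asked in which image classification problems convolutional neural networks achieve a dimension reduction. Their answer is a sufficient condition. They imagine an observer who searches the image for each of $t$ objects and then applies a rule to the findings, for instance that exactly three of five given traffic signs are present. The exponent in their rate of convergence is free of the number of pixels, but it tends to zero as $t$ grows. The curse of dimensionality is thus moved from the pixels to the objects. This matters, because a realistic decision may involve a very large number of object types, and networks used in practice pool hundreds of channels.

In this article we allow any number of objects. Whether a dimension reduction is possible then depends on the rules which the observer may use, and we characterize the families of rules for which it is.

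\subsection{Image classification}
An image is a matrix $\bx\in[0,1]^{d_1\times d_2}$ of grey values. We observe independent copies $(\bX_1,Y_1),\dots,(\bX_n,Y_n)$ of a random image $\bX$ with label $Y\in\{0,1\}$. Write $\eta(\bx)=\PROB\{Y=1|\bX=\bx\}$ for the a posteriori probability and $f^*=\mathbb{I}_{\{\eta>1/2\}}$ for the Bayes classifier. A classifier $f_n$ computed from the data is judged by its excess risk
\[
\mathcal{E}(f_n)=\PROB\{f_n(\bX)\neq Y\}-\PROB\{f^*(\bX)\neq Y\}
=\EXP\left\{|2\eta(\bX)-1|\cdot\mathbb{I}_{\{f_n(\bX)\neq f^*(\bX)\}}\right\}.
\]
No assumption is made on the distribution of $\bX$.

\subsection{A max-pooling model of unrestricted order}
Fix $\kappa\in\N$, put $q=\kappa^2$ and assume $d_1,d_2\geq\kappa$. A \emph{patch} is a $\kappa\times\kappa$ window of an image, and $\Pi(\bx)\subset[0,1]^q$ is the set of all patches of $\bx$. The generalized hierarchical max-pooling model of order $t$ in Kohler, Krzy\.zak and Walter (2022) is
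\begin{equation}\label{eq:kkw}
\eta(\bx)=g\Big(\max_{\bz\in\Pi(\bx)}h_1(\bz),\dots,\max_{\bz\in\Pi(\bx)}h_t(\bz)\Big).
\end{equation}
Here $\kappa=2^l$, and each $h_a$ is \emph{hierarchical of level $l$}: functions $\R^4\to[0,1]$, which we call gates, are applied to the $2\times2$ blocks of the patch, further gates to the $2\times 2$ blocks of the results, and so on. If the gates have smoothness $p_1\geq1$ and $g$ has smoothness $p_2\geq1$, their classifier attains, up to logarithmic factors, the rate
\begin{equation}\label{eq:kkwrate}
\max\left\{n^{-\frac{p_1}{2p_1+4}},\,n^{-\frac{p_2}{2p_2+t}}\right\}.
\end{equation}

Let $\rho$ be the Hausdorff distance, with respect to the maximum norm, between nonempty finite subsets of $[0,1]^q$. If the $h_a$ and $g$ are Lipschitz continuous in the maximum norm, then \eqref{eq:kkw} is a $\rho$--Lipschitz function of $\Pi(\bx)$, with a constant that does not involve $t$. We keep only this continuity and the observer's rule.

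\begin{definition}\label{de1}
\textbf{a)} A \textbf{rule} is a $\{0,1\}$--valued function $G$ on the subsets of $\{1,\dots,t\}$, for some $t\in\N$. Let $\G$ be a nonempty family of rules, in which $t$ may vary, and let $Z$ be a set. Then $\Cl(\G,Z)$ consists of all functions
\[
D(A)=G\big(\{a: A\cap O_a\neq\emptyset\}\big)\qquad(A\subseteq Z\text{ finite}),
\]
where $G\in\G$ and the \textbf{objects} $O_1,\dots,O_t$ are arbitrary subsets of $Z$.

\noindent
\textbf{b)} Let $p\in(0,1]$, $C>0$, and let $D$ be a $\{0,1\}$--valued function on the finite subsets of $[0,1]^q$. We say that $\eta$ satisfies a \textbf{$(p,C)$--smooth max-pooling model of unrestricted order with decision function $D$} if $\eta(\bx)=F(\Pi(\bx))$ for a $[0,1]$--valued function $F$ such that, for all nonempty finite $A,A'\subset[0,1]^q$,
\begin{equation}\label{eq:model}
|F(A)-F(A')|\leq C\rho(A,A')^p
\quad\text{and}\quad
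\big(F(A)-\tfrac12\big)\big(D(A)-\tfrac12\big)\geq0 .
\end{equation}
\end{definition}

The following quantity will decide how hard the problem is.

\begin{definition}\label{de2}
Let $D$ be a $\{0,1\}$--valued function on the finite subsets of some set, for example a rule or a decision function. A set $B\subseteq A$ is \textbf{pivotal} for $A$ if $D(A\setminus B)\neq D(A)$. The \textbf{pivot number} $\piv(D)$ is the supremum, over all $A$, of the number of pairwise disjoint pivotal sets for $A$. If only one-element sets are counted, we write $\piv_1(D)$. For a family of rules, $\piv(\G)$ and $\piv_1(\G)$ are the suprema over $G\in\G$.
\end{definition}

The pivot number counts how many disjoint parts of one image can each overturn the decision by being hidden. These parts may depend on the image in any way. For every $t$, the pivot number is at most
\begin{itemize}
\item $1$ if the present object of highest priority determines the class,
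\item $2$ for the rule ``some pair from a given list of pairs is present'',
\item $r+1$ for the rule ``exactly $r$ of the objects are present''.
\end{itemize}
For the rules ``all objects are present'' and ``most objects are present'' it is unbounded in $t$. In model \eqref{eq:kkw} the decision $\mathbb{I}_{\{g>1/2\}}$ has pivot number at most $t$: fix one maximizing patch for each $h_a$, and note that every pivotal set contains one of them.

\subsection{Main results}
We show that every family $\G$ of rules is of one of two kinds.

If $k=\piv(\G)$ is finite, then a convolutional neural network classifier attains, up to a logarithmic factor, the rate
\[
n^{-\frac{p}{2p+2kq}} .
\]
Not even the constant in this bound depends on the image size or on the number of objects. The effective dimension is that of $2k$ patches, and for $k\geq 2$ it cannot be lowered.

If $\piv(\G)=\infty$, then for every image size the minimax rate is
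\[
n^{-\frac{p}{2p+d_1d_2}} .
\]
A histogram rule achieves the same rate without any structural assumption.

The first case occurs exactly when $\piv_1(\G)$ is finite. The same criterion separates polynomial from at best logarithmic rates in the hierarchical model \eqref{eq:kkw} with unrestricted $t$, however smooth the gates are.

\subsection{Discussion of related results}
Dimension reduction by feedforward networks under compositional assumptions was shown by Bauer and Kohler (2019) and Schmidt-Hieber (2020), among others. The work closest to ours is Kohler, Krzy\.zak and Walter (2022). It has been extended to local pooling (Walter (2021)), rotated objects (Kohler and Walter (2023)), stochastic gradient descent (Kohler, Krzy\.zak and S\"anger (2024)) and the cross-entropy loss (Kohler and Langer (2025)). These papers give sufficient conditions, in which $\eta$ is assembled from a fixed number of smooth functions.

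For kernel methods, Favero, Cagnetta and Wyart (2021) obtain dimension-free exponents for sums of local functions, and Bietti, Venturi and Bruna (2021) quantify the gain from invariance. Sabato and Tishby (2012) bound the VC dimension when a single detector is pooled by a known rule. Qi et al. (2017) showed that networks with global max-pooling approximate all Hausdorff continuous set functions, and that their output is determined by at most one point per channel. Brendel and Bethge (2019) give empirical support for treating an image as an unordered collection of patches, and Zeiler and Fergus (2014) examine classifiers by hiding parts of the image. We know of no earlier condition for dimension reduction in these models that is both necessary and sufficient.

Our combinatorial tools come from the theory of Boolean functions. Up to exchanging zeros and ones, the pivot number is the monotone block sensitivity of Knop et al. (2021), a one-sided form of the block sensitivity of Nisan (1991). The majority identity in Lemma \ref{le:maj}, and its consequence that a function is determined by its values on small sets, are taken from the work of Gopalan et al. (2016) on two-sided sensitivity. They also use the identity to build circuits and study random deletions, as we do in Lemma \ref{le:single}. A related principle is due to Baker and Pixley (1975). Two-sided sensitivity, and with it the theorem of Huang (2019), is not suited to max-pooling, since the maximum of $t$ bits already has sensitivity $t$. What we add is the converse in Lemma \ref{le:shatter}, a network of the size needed for the optimal exponent, and the resulting statistical characterization.

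\subsection{Notation}
For $M\in\N$ let $Z_M=\{1/M,2/M,\dots,1\}^q$. A class of $\{0,1\}$--valued functions \emph{shatters} a list of arguments if it realizes every labeling of them, and its VC dimension is the length of the longest such list. By $V_\G(K)$ we denote the VC dimension of $\Cl(\G,Z)$ for $|Z|=K$, the arguments being the nonempty subsets of $Z$. An \emph{antichain} is a family of sets none of which contains another.

A gate is $(p_1,C_1)$--smooth if its partial derivatives of order $\lceil p_1\rceil-1$ are H\"older continuous with exponent $p_1-\lceil p_1\rceil+1$ and constant $C_1$. We put $\sigma(x)=\max\{x,0\}$ and $Tx=\min\{\sigma(x),1\}$, and we assume $n\geq3$. Unless stated otherwise, $c,c_1,c_2,\dots$ are positive constants that depend at most on $p$, $C$, $q$ and a finite $k$. The value of $c$ may change from line to line, and $\asymp$ means equality up to such constants.

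\subsection{Outline of the paper}
Section \ref{se2} defines the classifier, Section \ref{se3} states the results, and Section \ref{se4} contains the proofs.

\section{Convolutional neural network image classifiers}\label{se2}
We use the architecture of Kohler, Krzy\.zak and Walter (2022) with one convolutional layer. It first computes $K$ pooled channels
\begin{equation}\label{eq:channel}
u_a(\bx)=\max_{\bz\in\Pi(\bx)}\sum_{j=1}^{2q}w_{a,j}\,\sigma\big(\langle\mathbf{v}_{a,j},\bz\rangle+b_{a,j}\big)
\qquad(a=1,\dots,K).
\end{equation}
These are passed to a feedforward network with activation function $\sigma$, with $L$ hidden layers of $s$ neurons each and with a linear output. Let $\F(K,L,s,\beta)$ be the set of functions obtained when at most $s$ of all weights, biases included, are nonzero and all of them lie in $[-\beta,\beta]$. Choose
\[
\hat f_n\in\arg\min_{f\in\F(K,L,s,\beta)}\frac1n\sum_{i=1}^n|Y_i-Tf(\bX_i)|
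\]
and define the classifier by
\begin{equation}\label{eq:classifier}
f_n(\bx)=\mathbb{I}_{\{\hat f_n(\bx)\geq1/2\}}.
\end{equation}
Remark 2 explains why we do not proceed by estimating $\eta$.

\section{Main results}\label{se3}
Our first theorem shows that a finite pivot number is sufficient for dimension reduction.

\begin{theorem}\label{th1}
Let $k\in\N$. Assume that $\eta$ satisfies a $(p,C)$--smooth max-pooling model of unrestricted order with a decision function $D$ such that $\piv(D)\leq k$. Let $M$ be the largest power of two with $M^{2p+2kq}\leq n/(\log n)^2$, and define $f_n$ by \eqref{eq:classifier} with
\[
K=M^q,\quad L=2\log_2K+4,\quad s=c_1K^{2k},\quad \beta=c_1n^2,
\]
where $c_1\in\N$ is sufficiently large. Then
\[
\mathcal{E}(f_n)\leq c_2\left(\frac{(\log n)^2}{n}\right)^{\frac{p}{2p+2kq}} .
\]
The constants $c_1$ and $c_2$ do not depend on $d_1$, $d_2$, $n$ or the distribution of $(\bX,Y)$.
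\end{theorem}

For a family $\G$ of rules let
\[
R_n(\G;d_1,d_2)=\inf_{f_n}\sup\mathcal{E}(f_n)
\quad\text{and}\quad
R_n(\G)=\sup_{d_1,d_2}R_n(\G;d_1,d_2).
\]
The infimum is over all classifiers. The first supremum is over all distributions for which $\eta$ satisfies Definition \ref{de1}\,b) with some $D\in\Cl(\G,[0,1]^q)$.

\begin{theorem}\label{th2}
Let $\G$ be any nonempty family of rules.

\noindent
\textbf{a)} If $\piv(\G)\leq k<\infty$, then
\[
R_n(\G)\leq c_3\,n^{-\frac{p}{2p+2kq}} .
\]
If $k\geq2$ and $\G$ consists of all rules with pivot number at most $k$, then
\[
R_n(\G;d_1,d_2)\geq c_4\,n^{-\frac{p}{2p+2kq}}\quad\text{whenever }d_1\geq2k(\kappa+1).
\]
\textbf{b)} If $\piv(\G)=\infty$, then for all $d_1,d_2\geq\kappa$
\[
c_5\,(d_1d_2)^{-p}\,n^{-\frac{p}{2p+d_1d_2}}\leq R_n(\G;d_1,d_2)\leq c_6\,n^{-\frac{p}{2p+d_1d_2}},
\]
and $R_n(\G)\asymp(\log n)^{-p/q}$.

\noindent
\textbf{c)} In all cases
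\[
R_n(\G)\asymp\sup_{M\in\N}\min\left\{M^{-p},\sqrt{V_\G(M^q)/n}\right\}.
\]
\end{theorem}

\begin{corollary}\label{co1}
For every nonempty family $\G$ of rules the following are equivalent.
\begin{enumerate}
\item[(i)] $\piv_1(\G)<\infty$.
\item[(ii)] $\piv(\G)<\infty$.
\item[(iii)] For some $\alpha>0$ and suitable parameters, the classifier \eqref{eq:classifier} has excess risk $O(n^{-\alpha})$, uniformly over the model and over all image sizes.
\item[(iv)] For at least one image size, $R_n(\G;d_1,d_2)=o\big(n^{-p/(2p+d_1d_2)}\big)$.
\end{enumerate}
\end{corollary}

So if any classifier improves on the unstructured rate at a single image size, then convolutional networks circumvent the curse of dimensionality at all image sizes.

Our last theorem concerns the hierarchical model itself.

\begin{theorem}\label{th3}
Let $l\in\N$, $p_1\geq1$, $C_1,C_2>0$, and let $\G$ be a nonempty family of rules. Consider all $\eta$ of the form \eqref{eq:kkw}, with arbitrary $t$, such that
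\begin{itemize}
\item the $h_a$ are hierarchical of level $l$ with $(p_1,C_1)$--smooth gates,
\item $g:\R^t\to[0,1]$ has Lipschitz constant $C_2$ in the maximum norm, and
\item for some $G\in\G$ and all $\bu\in\R^t$ we have $\big(g(\bu)-\frac12\big)\big(G(\{a:u_a>\frac12\})-\frac12\big)\geq0$.
\end{itemize}
Let $\tilde R_n$ be the supremum over all image sizes of the minimax excess risk in this model. Then
\[
\tilde R_n\leq c_7\,n^{-\frac{1}{2+2k\cdot 4^l}}\ \text{ if }\piv(\G)\leq k\in\N,
\qquad
\tilde R_n\geq c_8\,(\log n)^{-p_1/4}\ \text{ if }\piv(\G)=\infty,
\]
with constants depending only on $l$, $p_1$, $C_1$, $C_2$ and $k$. In the first case Theorem \ref{th1} applies with $p=1$ and $q=4^l$.
\end{theorem}

\rem{1} One might expect the effective dimension $kq$, since at most $k$ parts of an image are pivotal. This is correct for the family of all \emph{monotone} rules with pivot number at most $k$. Their decision functions have minimal positive sets of size at most $k$, and they shatter the $k$--element sets. Hence $\binom Kk\leq V_\G(K)\leq(K+1)^k$, and Theorem \ref{th2}\,c) gives the rate $n^{-p/(2p+kq)}$. The dimension doubles when objects may also speak against a class.

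\rem{2} These rates cannot be obtained by bounding the error of an estimate of $\eta$. For every $\G$, the minimax $L_1$ error for $\eta$ obeys the lower bounds of Theorem \ref{th2}\,b), up to a constant. Indeed, empty objects give a constant decision function, say $D\equiv1$. If $\eta$ belongs to the model with all rules, then $(1+\eta)/2$ belongs to the model with decision function $D$. A sample for it is obtained by resetting each label to $1$ with probability $1/2$. An estimate of $(1+\eta)/2$ with $L_1$ error $e$ then yields a plug-in classifier for $\eta$ with excess risk at most $4e$. If $D\equiv 0$, use $\eta/2$. Thus, for finite pivot number and uniformly in the image size, classification has a polynomial rate and regression at best a logarithmic one. For the classical smoothness classes the two rates agree (Yang (1999)).

\rem{3} The classifier in Theorem \ref{th1} knows neither the rule nor the objects, and it may have far fewer channels than there are objects. The theorem is also stable. If the second condition in \eqref{eq:model} holds only where $|F(A)-1/2|>\delta$, the proof gives the same bound with $4\delta$ added.

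\rem{4} For small $t$ and smooth components, \eqref{eq:kkwrate} is faster than our rate, which holds for a much larger class. Like the least squares estimate behind \eqref{eq:kkwrate}, our classifier is an exact empirical risk minimizer. We make no claim about the cost of computing it.

\section{Proofs}\label{se4}

\subsection{Auxiliary results}
The first two lemmas are standard.

\begin{lemma}\label{le:vc}
Let $f_n$ minimize the number of training errors over a finite class of classifiers with VC dimension $V$. Then $\mathcal{E}(f_n)\leq\min_f\mathcal{E}(f)+c\sqrt{V/n}$, where the minimum is over the class and $c$ is universal.
\end{lemma}
\pf See Section 3 in Boucheron, Bousquet and Lugosi (2005). \epf

\begin{lemma}\label{le:assouad}
Let $\bX$ be uniformly distributed on $N$ distinct images $\bx_1,\dots,\bx_N$, and let $0<\epsilon\leq\min\{\frac14,\frac18\sqrt{N/n}\}$. For $\omega\in\{0,1\}^N$ let $\eta(\bx_i)=\frac12+(2\omega_i-1)\epsilon$. Then every classifier has excess risk at least $\epsilon/2$ for some $\omega$.
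\end{lemma}
\pf This is Assouad's argument, cf.\ Chapter 2 in Tsybakov (2009). If two vectors differ in one coordinate, the corresponding laws of the sample have Kullback--Leibler divergence at most
\[
\frac nN\cdot\frac{4\epsilon^2}{1/4-\epsilon^2}\leq\frac13 .
\]
By Pinsker's inequality their total variation distance is at most $1/2$. Hence, for uniformly distributed $\omega$, we have $\PROB\{f_n(\bx_i)\neq\omega_i\}\geq1/4$ for every $i$. Each such error contributes $2\epsilon/N$ to the excess risk. \epf

\subsection{Results on the pivot number}

\begin{lemma}\label{le:maj}
\textbf{a)} Every $D\in\Cl(\G,Z)$ satisfies $\piv(D)\leq\piv(\G)$.

\noindent
\textbf{b)} If $\piv(D)\leq k$ and $I_1,\dots,I_{2k+1}$ are pairwise disjoint, then for every $A$
\begin{equation}\label{eq:maj}
D(A)=\operatorname{majority}\big(D(A\setminus I_1),\dots,D(A\setminus I_{2k+1})\big).
\end{equation}
\textbf{c)} If $\piv(\G)\leq k$, then $V_\G(K)\leq(K+1)^{2k}$.
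\end{lemma}
\pf a) When $B$ is removed from $A$, the objects which disappear are those with $\emptyset\neq A\cap O_a\subseteq B$. For disjoint sets $B$ these sets of objects are disjoint. If $B$ is pivotal under $D$, then the set of disappearing objects is pivotal under $G$.

b) The sets $A\cap I_i$ are disjoint, so at most $k$ of them are pivotal for $A$.

c) If $|A|>2k$, apply \eqref{eq:maj} with one-element subsets of $A$. By induction on $|A|$, a function with pivot number at most $k$ is determined by its values on the sets of size at most $2k$. There are at most $(K+1)^{2k}$ such sets, so $\log_2|\Cl(\G,Z)|\leq(K+1)^{2k}$. \epf

The next lemma is the converse. In part a) we know nothing about the rule except that it has many pivotal sets at one argument. Suitable objects turn each of these sets into a switch for the label of one image.

\begin{lemma}\label{le:shatter}
Let $Z$ be a finite set.

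\noindent
\textbf{a)} If $\piv(\G)\geq N$, then $\Cl(\G,Z)$ shatters every antichain $A_1,\dots,A_N$ of nonempty subsets of $Z$.

\noindent
\textbf{b)} Let $k\geq2$, let $\G$ consist of all rules with pivot number at most $k$, and let $E_1,\dots,E_{2k}\subseteq Z$ be disjoint and nonempty. Then $\Cl(\G,Z)$ shatters the family of all sets $\{z_1,\dots,z_{2k}\}$ with $z_i\in E_i$.
\end{lemma}
\pf a) Choose $G\in\G$, a set $S$, and disjoint sets $B_1,\dots,B_N$ that are pivotal for $S$. Given $I\subseteq\{1,\dots,N\}$, define
\[
O_a=\begin{cases}
\emptyset,&\text{if }a\notin S,\\
Z\setminus A_i,&\text{if }a\in B_i\text{ for some }i\in I,\\
Z,&\text{otherwise.}
\end{cases}
\]
By the antichain property, $A_j$ meets $Z\setminus A_i$ if and only if $j\neq i$. So the set of objects met by $A_j$ is $S\setminus B_j$ if $j\in I$, and $S$ if $j\notin I$. Hence $D(A_j)\neq G(S)$ holds exactly for $j\in I$.

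b) Call the sets in question transversals, and let $\omega$ be a labeling of them. Take the one-element subsets of $E=E_1\cup\dots\cup E_{2k}$ as objects. For $S\subseteq E$ define $G(S)$ by the first line that applies:
\[
G(S)=\begin{cases}
0,&\text{if }|S\cap E_i|\geq2\text{ for some }i,\\
0,&\text{if }S\cap E_i=\emptyset\text{ for some }i\leq k,\\
1,&\text{if }S\cap E_i=\emptyset\text{ for some }i>k,\\
\omega(S),&\text{if }S\text{ is a transversal.}
\end{cases}
\]
We check that $\piv(G)\leq k$. If $S$ contains two elements of one $E_i$, every pivotal set contains one of these two, and $2\leq k$. If the second line applies, all subsets of $S$ have value $0$. If $G(S)=1$, a proper subset with value $0$ must miss some $E_i$ with $i\leq k$. So every pivotal set contains one of the $k$ elements of $S$ in $E_1\cup\dots\cup E_k$. Finally, if $S$ is a transversal with value $0$, every pivotal set contains one of the $k$ elements of $S$ in $E_{k+1}\cup\dots\cup E_{2k}$. \epf

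\begin{lemma}\label{le:single}
If a rule $G$ satisfies $\piv_1(G)\leq r$ for some $r\in\N$, then $\piv(G)\leq2(4r)^{4r}$.
\end{lemma}
\pf Let $B_1,\dots,B_m$, $m\geq 1$, be disjoint and pivotal for $S$. If $|S|>(m+1)r$, then some element of $S$ is pivotal for none of the $m+1$ sets $S,S\setminus B_1,\dots,S\setminus B_m$. Deleting it from $S$ and from the $B_i$ leaves all $m+1$ values of $G$ unchanged. So we may assume $|S|\leq2mr$. Then the number $m'$ of sets $B_i$ with at most $4r$ elements satisfies $m'\geq m/2$. Let these be $B_1,\dots,B_{m'}$.

Let the random set $R$ contain each element of $S$ independently with probability $\theta=1/(4r)$. For every fixed $S'\subseteq S$,
\begin{equation}\label{eq:delete}
\PROB\{G(S'\setminus R)\neq G(S')\}\leq1-(1-\theta)^r\leq\tfrac14 .
\end{equation}
To see this, delete the elements at independent standard exponential times and stop at time $-\log(1-\theta)$. At any moment at most $r$ elements are pivotal, so the value of $G$ changes at rate at most $r$.

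Let $\mu$ be the law of $R$, and let $\mu'$ be the law of $R\cup B_i$ for an independent index $i$ that is uniform on $\{1,\dots,m'\}$. By \eqref{eq:delete}, the family of all $Q\subseteq S$ with $G(S\setminus Q)=G(S)$ has measure at least $3/4$ under $\mu$ and at most $1/4$ under $\mu'$. Hence $\int|d\mu'/d\mu-1|\,d\mu\geq1$. On the other hand,
\[
\frac{d\mu'}{d\mu}(R)=\frac1{m'}\sum_{i=1}^{m'}\theta^{-|B_i|}\,\mathbb{I}_{\{B_i\subseteq R\}}
\]
is under $\mu$ an average of independent variables with mean $1$ and variance at most $\theta^{-4r}$. The Cauchy--Schwarz inequality gives $1\leq\theta^{-4r}/m'$, that is, $m'\leq(4r)^{4r}$. \epf

\subsection{An approximation result for convolutional neural networks}
Applying \eqref{eq:maj} along a dyadic partition computes $D$ by a network whose size is proportional to the number of values that determine $D$.

\begin{lemma}\label{le:circuit}
Let $|Z|=K=2^J$, and let $D$ be a function on the subsets of $Z$ with $\piv(D)\leq k$, $k\in\N$. There is a feedforward network with $2J+2$ hidden layers which maps the indicator vector of every $A\subseteq Z$ to $D(A)$. It has at most $cK^{2k}$ neurons and nonzero weights, and its weights are bounded in absolute value by $c$.
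\end{lemma}
\pf Any Boolean function of $b$ bits $y_1,\dots,y_b$ can be computed by two hidden layers with at most $2^b+1$ neurons in total. For each accepted pattern $v\in\{0,1\}^b$ the first layer has the neuron
\[
\sigma\Big(1-\sum_{i:v_i=1}(1-y_i)-\sum_{i:v_i=0}y_i\Big),
\]
and the second layer adds these neurons.

Order $Z$. For $j=0,\dots,J$ split it into $2^j$ intervals of equal length, called intervals of level $j$. Let $\mathcal{U}_j$ be the family of all unions of at most $2k$ of them, so that $|\mathcal{U}_j|\leq(2^j+1)^{2k}$. For $j=J,J-1,\dots,0$ we compute the bits
\[
D(A\cap U)\qquad(U\in\mathcal{U}_j).
\]
For $j=J$ each of them is a function of at most $2k$ input bits.

Now let $j<J$ and $U\in\mathcal{U}_j$. Then $U$ is a union of at most $4k$ intervals of level $j+1$. Suppose $W$ is a union of more than $2k$ of these, and let $I_1,\dots,I_{2k+1}$ be among them. Then \eqref{eq:maj} expresses $D(A\cap W)$ through the bits $D(A\cap(W\setminus I_i))$, which involve one interval less. By repeating this step we write $D(A\cap U)$ as a fixed Boolean function of the at most $2^{4k}$ bits $D(A\cap W)$ with $W\in\mathcal{U}_{j+1}$ and $W\subseteq U$.

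So each of the $J+1$ stages needs two hidden layers, and each bit needs at most $c$ neurons and weights. The total is at most $c\sum_{j\leq J}(2^j+1)^{2k}\leq cK^{2k}$. Since $Z\in\mathcal{U}_0$, the last stage yields $D(A)$. \epf

For a real-valued function $f$ on the images put
\[
\Delta(f)=\EXP|Y-Tf(\bX)|-\PROB\{f^*(\bX)\neq Y\}.
\]
Since $\EXP\{|Y-y|\mid\bX\}=\eta(\bX)+y(1-2\eta(\bX))$ for $y\in[0,1]$, we have
\begin{equation}\label{eq:delta}
\Delta(f)=\EXP\big\{|2\eta(\bX)-1|\cdot|Tf(\bX)-f^*(\bX)|\big\}.
\end{equation}
We also record a consequence of \eqref{eq:model}. For every nonempty finite $A$,
\begin{equation}\label{e:round}
D(A)\neq f^*(\bx)\quad\text{implies}\quad|2\eta(\bx)-1|\leq2C\rho(A,\Pi(\bx))^p,
\end{equation}
because $1/2$ then lies between $F(A)$ and $F(\Pi(\bx))$.

\begin{lemma}\label{le:approx}
Under the assumptions of Theorem \ref{th1} there is an $f\in\F(K,L,s,\beta)$ with
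\[
\Delta(f)\leq2C(2q/M)^p+1/n .
\]
\end{lemma}
\pf Index the $K=M^q$ pooled channels by $\by\in Z_M$. Since $|v|=\sigma(v)+\sigma(-v)$, the function
\[
u_\by(\bx)=-\min_{\bz\in\Pi(\bx)}\|\bz-\by\|_1
\]
has the form \eqref{eq:channel} with $6q$ nonzero weights, all in $[-1,1]$.

Split $[q/M,2q/M]$ into $nK$ intervals of length $\gamma=q/(MnK)$. For every $\bx$, the interiors of at most $K$ of them contain one of the numbers $-u_\by(\bx)$. Hence one of them, say $[\theta,\theta+\gamma]$, satisfies
\[
\PROB\{\theta<-u_\by(\bX)<\theta+\gamma\text{ for some }\by\in Z_M\}\leq1/n .
\]
Outside this event, the numbers
\[
\sigma\Big(\frac{u_\by(\bx)+\theta+\gamma}{\gamma}\Big)-\sigma\Big(\frac{u_\by(\bx)+\theta}{\gamma}\Big)\qquad(\by\in Z_M)
\]
form the indicator vector of $A(\bx)=\{\by\in Z_M:-u_\by(\bx)\leq\theta\}$. We compute them with two hidden layers. Because $MK\leq K^{2k}\leq n$, the weights needed are at most $2n^2$ in absolute value. Then we append the network of Lemma \ref{le:circuit} for the restriction of $D$ to the subsets of $Z_M$. For $c_1$ large the result $f$ belongs to $\F(K,L,s,\beta)$, and $f(\bX)=D(A(\bX))$ with probability at least $1-1/n$.

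Every patch has a point of $Z_M$ within $\|\cdot\|_1$--distance $q/M\leq\theta$. Hence $A(\bx)$ is nonempty and $\rho(A(\bx),\Pi(\bx))\leq2q/M$. The assertion follows from \eqref{eq:delta} and \eqref{e:round}. \epf

\subsection{A bound on the covering number}

\begin{lemma}\label{le:cover}
With the parameters of Theorem \ref{th1}, the class $\F(K,L,s,\beta)$ has a $1/n$--cover in the supremum norm whose cardinality $\mathcal{N}$ satisfies $\log\mathcal{N}\leq cK^{2k}(\log n)^2$.
\end{lemma}
\pf The network has $\Lambda=L+3$ affine layers: two in \eqref{eq:channel} and $L+1$ after the pooling. Each affine form has at most $\nu=\max\{2q,K,s\}+1$ terms, and there are at most $\Lambda\nu^3$ weights in all. Both $\sigma$ and the maximum over the patches are $1$--Lipschitz in the maximum norm.

By induction, the values in layer $i$ are at most $(\nu\beta)^i$ in absolute value. Changing each weight by at most $\zeta$ within $[-\beta,\beta]$ changes these values by at most $i\zeta(\nu\beta)^i$. So we obtain a $1/n$--cover by rounding all weights towards zero to multiples of $\zeta=1/(n\Lambda(\nu\beta)^\Lambda)$. A rounded network is specified by $s$ positions and $s$ values, whence
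\[
\log\mathcal{N}\leq s\log\big(\Lambda\nu^3\cdot3\beta/\zeta\big).
\]
Now use $s=c_1K^{2k}$, $\Lambda\leq c\log n$ and $\nu\beta\leq cn^3$. \epf

\subsection{Proof of Theorem \ref{th1}}
If $f_n(\bx)\neq f^*(\bx)$, then $|T\hat f_n(\bx)-f^*(\bx)|\geq1/2$. So \eqref{eq:delta} gives $\mathcal{E}(f_n)\leq2\,\EXP\Delta(\hat f_n)$. By the definition of $\hat f_n$,
\[
\EXP\Delta(\hat f_n)\leq\inf_f\Delta(f)+2\,\EXP\sup_f\Big|\frac1n\sum_{i=1}^n|Y_i-Tf(\bX_i)|-\EXP|Y-Tf(\bX)|\Big|,
\]
where $f$ ranges over $\F(K,L,s,\beta)$. We pass to the cover of Lemma \ref{le:cover} and apply Hoeffding's lemma. This bounds the expected supremum by $2/n+\sqrt{\log(2\mathcal{N})/(2n)}$. Together with Lemma \ref{le:approx} we get
\[
\mathcal{E}(f_n)\leq c\,M^{-p}+c\sqrt{\frac{M^{2kq}(\log n)^2}{n}},
\]
and the choice of $M$ yields the assertion. \epf

\subsection{Proof of Theorem \ref{th2} and Corollary \ref{co1}}
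Put $d=d_1d_2$. We first prove a general upper bound and a general lower bound.

\medskip\noindent
\emph{Upper bound.} We show that for every $M\in\N$
\begin{equation}\label{eq:upper}
R_n(\G;d_1,d_2)\leq2CM^{-p}+c\sqrt{\frac{\min\{V_\G(M^q),M^d\}}{n}} .
\end{equation}
Round every pixel of $\bx$ up to $\{1/M,\dots,1\}$ and call the result $\bar\bx$. Then $\Pi(\bar\bx)\subseteq Z_M$ and $\rho(\Pi(\bar\bx),\Pi(\bx))\leq1/M$. Consider the classifiers $\bx\mapsto D'(\Pi(\bar\bx))$ with $D'\in\Cl(\G,Z_M)$. Their VC dimension is at most $V_\G(M^q)$, and at most the number $M^d$ of rounded images. The restriction of the true $D$ is one of the functions $D'$, and by \eqref{e:round} its excess risk is at most $2CM^{-p}$. Lemma \ref{le:vc} gives \eqref{eq:upper}.

\medskip\noindent
\emph{Lower bound.} Let $\bx_1,\dots,\bx_N$ be images with grey values in $\{0,1/M,\dots,1\}$. Assume that the sets $A_i=\Pi(\bx_i)\cap Z_M$ are nonempty, distinct and shattered by $\Cl(\G,Z_M)$. We show that
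\begin{equation}\label{eq:lower}
R_n(\G;d_1,d_2)\geq c\min\big\{M^{-p},\sqrt{N/n}\big\}.
\end{equation}
Let $\epsilon=\min\{\frac14,\frac C4M^{-p},\frac18\sqrt{N/n}\}$, and for $\omega\in\{0,1\}^N$ set
\[
F_\omega(A)=\frac12+\epsilon\sum_{i=1}^N(2\omega_i-1)\,\sigma\big(1-2M\rho(A,\Pi(\bx_i))\big).
\]
The sets $\Pi(\bx_i)$ have mutual distance at least $1/M$, so for each $A$ at most one summand is nonzero. Therefore $F_\omega$ takes values in $[0,1]$, and
\[
|F_\omega(A)-F_\omega(A')|\leq4\epsilon\min\{1,M\rho(A,A')\}\leq C\rho(A,A')^p .
\]

Choose a rule in $\G$ and objects in $Z_M$ which give $A_i$ the label $\omega_i$ for all $i$. Replace each object by its open $1/(2M)$--neighborhood in $[0,1]^q$, taken in the maximum norm, and let $D$ be the resulting decision function. Suppose $\rho(A,\Pi(\bx_i))<1/(2M)$. Then $A$ meets the neighborhood of a point $\by\in Z_M$ if and only if $\by\in\Pi(\bx_i)$, and so $D(A)=\omega_i$. For all other $A$ we have $F_\omega(A)=1/2$. Thus \eqref{eq:model} holds, and Lemma \ref{le:assouad} gives \eqref{eq:lower}.

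To apply \eqref{eq:lower} we need images with prescribed patches. Let $A\subseteq Z_M$ and $d_1\geq(\kappa+1)|A|$. Place the patches in $A$ next to each other on a background of zeros, with a line of zeros between neighbors, and call this image $\bx_A$. A window without zeros must be one of the placed patches, so
\begin{equation}\label{eq:xA}
\Pi(\bx_A)\cap Z_M=A .
\end{equation}

\medskip\noindent
\emph{Part c).} By \eqref{eq:xA}, any shattered family of subsets of $Z_M$ can be used in \eqref{eq:lower} once the image is large enough. This proves the lower bound.

For the upper bound consider the set of all $M$ with $V_\G(M^q)/n\leq M^{-2p}$. It contains $M=1$, and by \eqref{eq:upper} each of its elements satisfies $R_n(\G)\leq cM^{-p}$. If the set is unbounded, then $R_n(\G)=0$. Otherwise let $M$ be its largest element. The supremum in c) is then at least $(M+1)^{-p}\geq M^{-p}/2$.

\medskip\noindent
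\emph{Part a).} For the upper bound use \eqref{eq:upper} and Lemma \ref{le:maj}\,c) with $M=\lfloor n^{1/(2p+2kq)}\rfloor$. For the lower bound take $M=2k\lceil n^{1/(2p+2kq)}\rceil$ and split $Z_M$ into $2k$ parts of equal size. By Lemma \ref{le:shatter}\,b), the $N=(M^q/(2k))^{2k}$ transversals are shattered. Each has $2k$ elements, so \eqref{eq:xA} and \eqref{eq:lower} apply as soon as $d_1\geq2k(\kappa+1)$.

\medskip\noindent
\emph{Part b).} The upper bound is \eqref{eq:upper} with $M=\lfloor n^{1/(2p+d)}\rfloor$.

For the lower bound put $m=\lceil n^{1/(2p+d)}\rceil$ and $M=md$. Number the pixels by $j=1,\dots,d$, and consider the $N=m^d$ images in which pixel $j$ takes a value in
\[
\left\{\frac{(j-1)m+1}{M},\dots,\frac{jm}{M}\right\}.
\]
All their patches lie in $Z_M$, and each patch reveals its position. So the patch sets of these images have equal cardinality and determine the images. They therefore form an antichain, which is shattered by Lemma \ref{le:shatter}\,a). Now \eqref{eq:lower} gives
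\[
R_n(\G;d_1,d_2)\geq c\min\big\{(md)^{-p},\sqrt{m^d/n}\big\}\geq c\,d^{-p}\,n^{-\frac{p}{2p+d}} .
\]

The subsets of size $\lceil K/2\rceil$ of a $K$--element set also form an antichain, so
\[
2^K/(K+1)\leq V_\G(K)\leq2^K .
\]
We insert this into part c). The smallest $M$ with $V_\G(M^q)\geq n$ is at most $c(\log n)^{1/q}$, whence $R_n(\G)\geq c(\log n)^{-p/q}$. Conversely, if $M^q\leq\frac12\log_2n$, then $\sqrt{V_\G(M^q)/n}\leq n^{-1/4}$. For all other $M$ we have $M^{-p}\leq c(\log n)^{-p/q}$. This completes the proof of Theorem \ref{th2}.

\medskip\noindent
\emph{Corollary \ref{co1}.} Statements (i) and (ii) are equivalent by Lemma \ref{le:single} and $\piv_1\leq\piv$. By Lemma \ref{le:maj}\,a) and Theorem \ref{th1}, (ii) implies (iii). Statement (iii) gives (iv) for every image size with $p/(2p+d_1d_2)<\alpha$. Finally, (iv) implies (ii) by Theorem \ref{th2}\,b). \epf

\subsection{Proof of Theorem \ref{th3}}
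In this proof the constants may depend on $l$, $p_1$, $C_1$ and $C_2$.

A $(p_1,C_1)$--smooth function $\R^4\to[0,1]$ with $p_1\geq1$ is Lipschitz continuous with a constant depending only on $p_1$ and $C_1$. For $p_1>1$ this holds because its Taylor polynomial at any point is uniformly bounded on the unit cube around that point, and hence has bounded coefficients. Therefore
\[
F(A)=g\big(\max_{\bz\in A}h_1(\bz),\dots,\max_{\bz\in A}h_t(\bz)\big)
\]
satisfies \eqref{eq:model} with $p=1$, a constant $C$ independent of $t$, and the objects $O_a=\{h_a>1/2\}$. The assertions for finite pivot number follow from Theorem \ref{th2}\,a) and Lemma \ref{le:maj}\,a).

Now let $\piv(\G)=\infty$. Let $Z=\{1/M,\dots,1\}^4$, regarded as a set of $2\times2$ blocks, and let $A_1,\dots,A_N$ be its subsets of size $\lceil M^4/2\rceil$. Choose $M$ minimal with $N\geq n$, so that $M\leq c(\log n)^{1/4}$. Build images $\bx_i$ of a common size from the blocks in $A_i$ as in \eqref{eq:xA}. Add a margin of zeros so that every placed block is the upper left block of some $2^l\times2^l$ patch.

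Fix $\omega\in\{0,1\}^N$. By Lemma \ref{le:shatter}\,a) there are $G\in\G$ and objects $O_1,\dots,O_t\subseteq Z$ which give $A_i$ the label $\omega_i$ for all $i$. Let $\psi:\R^4\to[0,1]$ be infinitely differentiable, with $\psi(0)=1$ and support in $(-1/2,1/2)^4$. To define $h_a$, apply to the upper left block the gate
\[
\bz\mapsto\frac12-\gamma+2\gamma\sum_{\by\in O_a}\psi\big(M(\bz-\by)\big),
\qquad\gamma=c_9M^{-p_1}.
\]
At each higher level pass its value on through the gate $\bu\mapsto\frac12+c_9\sin(u_1-\frac12)$, and let all other gates be constant. The bumps have disjoint supports. So for small $c_9$, independent of $M$, all gates are $(p_1,C_1)$--smooth and take values in $[0,1]$.

On the blocks of $\bx_i$ the first gate equals $\frac12+\gamma$ if the block lies in $O_a$, and $\frac12-\gamma$ otherwise. Hence there is a $\gamma'\geq cM^{-p_1}$, independent of $a$, $i$ and $\omega$, such that
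\[
\max_{\bz\in\Pi(\bx_i)}h_a(\bz)=
\begin{cases}
\frac12+\gamma',&\text{if }A_i\cap O_a\neq\emptyset,\\
\frac12-\gamma',&\text{otherwise.}
\end{cases}
\]
With $\epsilon=\min\{1/8,C_2\gamma'\}$ define
\[
g(\bu)=\frac12+\Big(2G\big(\{a:u_a>\tfrac12\}\big)-1\Big)\cdot\min\Big\{\epsilon,\;C_2\min_a|u_a-\tfrac12|\Big\}.
\]
This function satisfies the sign condition of the theorem. It also has Lipschitz constant $C_2$ in the maximum norm. This is clear for two points $\bu,\bu'$ with the same set $\{a:u_a>1/2\}$. Otherwise $1/2$ lies between $u_a$ and $u_a'$ for some $a$, and
\[
|g(\bu)-g(\bu')|\leq C_2|u_a-\tfrac12|+C_2|u_a'-\tfrac12|=C_2|u_a-u_a'| .
\]
So the resulting $\eta$ belongs to the model, and $\eta(\bx_i)=\frac12+(2\omega_i-1)\epsilon$. Since $N\geq n$, Lemma \ref{le:assouad} gives $\tilde R_n\geq\epsilon/2\geq c_8(\log n)^{-p_1/4}$. \epf

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
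\item Baker, K. A., and Pixley, A. F. (1975). Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Mathematische Zeitschrift} 143, 165--174.
\item Bauer, B., and Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. \emph{Annals of Statistics} 47, 2261--2285.
\item Bietti, A., Venturi, L., and Bruna, J. (2021). On the sample complexity of learning under invariance and geometric stability. arXiv:2106.07148.
\item Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics} 9, 323--375.
\item Brendel, W., and Bethge, M. (2019). Approximating CNNs with bag-of-local-features models works surprisingly well on ImageNet. \emph{ICLR}.
\item Favero, A., Cagnetta, F., and Wyart, M. (2021). Locality defeats the curse of dimensionality in convolutional teacher-student scenarios. arXiv:2106.08619.
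\item Gopalan, P., Nisan, N., Servedio, R. A., Talwar, K., and Wigderson, A. (2016). Smooth Boolean functions are easy: efficient algorithms for low-sensitivity functions. \emph{ITCS}.
\item Huang, H. (2019). Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. \emph{Annals of Mathematics} 190, 949--955.
\item Knop, A., Lovett, S., McGuire, S., and Yuan, W. (2021). Log-rank and lifting for AND-functions. \emph{STOC}.
\item Kohler, M., Krzy\.zak, A., and S\"anger, A. (2024). Learning of deep convolutional network image classifiers via stochastic gradient descent and over-parametrization. arXiv:2404.07128.
\item Kohler, M., Krzy\.zak, A., and Walter, B. (2022). On the rate of convergence of image classifiers based on convolutional neural networks. \emph{Annals of the Institute of Statistical Mathematics} 74. arXiv:2003.01526.
\item Kohler, M., and Langer, S. (2025). Statistical theory for image classification using deep convolutional neural network with cross-entropy loss under the hierarchical max-pooling model. \emph{Journal of Statistical Planning and Inference}.
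\item Kohler, M., and Walter, B. (2023). Analysis of convolutional neural network image classifiers in a rotationally symmetric model. \emph{IEEE Transactions on Information Theory} 69. arXiv:2205.05500.
\item Nisan, N. (1991). CREW PRAMs and decision trees. \emph{SIAM Journal on Computing} 20, 999--1007.
\item Qi, C. R., Su, H., Mo, K., and Guibas, L. J. (2017). PointNet: deep learning on point sets for 3D classification and segmentation. \emph{CVPR}.
\item Sabato, S., and Tishby, N. (2012). Multi-instance learning with any hypothesis class. \emph{Journal of Machine Learning Research} 13, 2999--3039.
\item Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Annals of Statistics} 48, 1875--1897.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Walter, B. (2021). Analysis of convolutional neural network image classifiers in a hierarchical max-pooling model with additional local pooling. arXiv:2106.05233.
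\item Yang, Y. (1999). Minimax nonparametric classification, Part I: rates of convergence. \emph{IEEE Transactions on Information Theory} 45, 2271--2284.
\item Zeiler, M. D., and Fergus, R. (2014). Visualizing and understanding convolutional networks. \emph{ECCV}.
\end{list}

\end{document}
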